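# A short proof of the semilocal convergence theorem for directional Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros proved a Kantorovich-type convergence theorem for directional Newton methods. It assumes Lipschitz and center-Lipschitz bounds on the gradient, a small initial residual, and search lines that make no larger an angle with the gradient than the first line does. We give a short, self-contained proof of this theorem, including both of its error estimates. The analysis of the majorizing sequence originally took an earlier lemma and two further inductions. Here it is a single induction whose step has two lines.

*2020 Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 49M15.

*Key words and phrases.* Directional Newton method, majorizing sequence, center-Lipschitz condition, Kantorovich theorem.

## 1. Introduction

We consider one equation $F(x)=0$ in $n$ unknowns, where $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R$ is differentiable. Such an equation arises, for instance, when one needs a point common to two surfaces, or a feasible point for an equality constraint.

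The directional Newton method (DNM) chooses a unit vector $d_k$ at the current point and takes a scalar Newton step along it:

$$x_{k+1}=x_k+h_k,\qquad h_k=-\frac{F(x_k)}{\nabla F(x_k)\cdot d_k}\,d_k\qquad(k\ge0).$$

Levin and Ben-Israel [7] proved its semilocal convergence under a Kantorovich condition. Argyros [2, Theorem 2.2] weakened that condition by using a center-Lipschitz constant together with the Lipschitz constant.

The difficulty of Argyros's theorem lies in a scalar majorizing sequence $\{t_k\}$. In [2], its convergence and a linear rate are imported from [1, Lemma 1]. An appendix then obtains the quadratic estimate by two more inductions, each with its own computations with radicals. Sequences of this kind have also been treated by the method of recurrent functions, which derives a linear rate from an auxiliary family of polynomials (see Argyros and Hilout [3]). For the ordinary Newton method, Gutiérrez, Magreñán and Romero [5] study majorizing sequences under center-Lipschitz conditions, and Argyros and Ren [4] simplify the proof of Kantorovich's theorem with telescopic series. We know these last two papers only from their abstracts, and our detailed comparison is with [2].

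Our proof rests on one observation. The convergence condition of [2] yields two inequalities free of radicals, displayed in (A.1) below. The first shows that the denominator in the recursion for $t_k$ stays above a geometric sequence $\theta^k$. The second shows that this is exactly what the quadratic estimate needs in order to reproduce itself. This simplifies the argument in three ways:

1. Well-definedness of $\{t_k\}$ and the quadratic estimate come from the same induction, and convergence follows by summation.
2. No preliminary linear rate, auxiliary polynomials or earlier convergence results are needed.
3. The square root is handled once, before the induction begins.

The pattern of bounding the derivative from below while bounding the step from above goes back to Kantorovich's recurrence relations [6], where the ratio is $1/2$. The ratio $\theta$ and the sequence $\{t_k\}$ are due to Argyros [1], [2]. The passage from $\{t_k\}$ to $\{x_k\}$ is the standard majorant argument [8], used here as in [2] but without nested balls. Our contribution is the proof of Lemma 2.1.

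All norms are Euclidean or induced by the Euclidean norm.

## 2. Semilocal convergence analysis

We begin with the scalar statement, which is proved in the Appendix.

**Lemma 2.1.** *Let $L_0,L,\eta>0$, and put*

$$\overline L=\frac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big),\qquad \theta=\frac{2L}{L+\sqrt{L^2+8L_0L}}\in(0,1).\tag{2.1}$$

*Suppose that $2\overline L\eta\le q\le1$. Then the sequence*

$$t_0=0,\qquad t_1=\eta,\qquad t_{k+2}=t_{k+1}+\frac{L\,(t_{k+1}-t_k)^2}{2\,(1-L_0t_{k+1})}\quad(k\ge0)\tag{2.2}$$

*is well defined, and for all $k\ge0$,*

$$1-L_0t_k\ge\theta^k,\qquad 0<t_{k+1}-t_k\le\theta^kq^{2^k-1}\eta.\tag{2.3}$$

*It converges to a limit $t^\star\le1/L_0$, and*

$$t^\star-t_k\le\frac{\theta^kq^{2^k-1}\eta}{1-\theta q^{2^k}}\qquad(k\ge0).\tag{2.4}$$

We now fix the constants for (DNM). Let $x_0\in\mathcal D$ and a unit vector $d_0$ satisfy

$$F(x_0)\ne0,\qquad c:=|\nabla F(x_0)\cdot d_0|>0.$$

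Given $M_0,M>0$, set

$$\overline M=\frac18\Big(M+4M_0+\sqrt{M^2+8M_0M}\Big),\qquad p_0=\frac{\overline M\,|F(x_0)|}{c^2},$$

and take

$$\eta=\frac{|F(x_0)|}{c},\qquad L=\frac Mc,\qquad\text{any }L_0\text{ with }\ \frac{M_0}{\|\nabla F(x_0)\|}\le L_0\le\frac{M_0}{c}.\tag{2.5}$$

Then $\overline L\le\overline M/c$, so $\overline L\eta\le p_0$. If $p_0\le1/2$, Lemma 2.1 therefore applies with $q=2p_0$ and supplies $\theta$, $\{t_k\}$ and $t^\star$.

**Theorem 2.2** (Argyros [2])**.** *Let $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R$ be differentiable. With the notation above, assume:*

(i) *$p_0\le1/2$, and $U_0=\{x:\|x-x_0\|\le t^\star\}\subseteq\mathcal D$.*

(ii) *For all $x,y\in U_0$,*

$$\|\nabla F(x)-\nabla F(x_0)\|\le M_0\|x-x_0\|,\qquad\|\nabla F(x)-\nabla F(y)\|\le M\|x-y\|.$$

(iii) *At each iterate $x_k\in U_0$, the unit vector $d_k$ is chosen so that*

$$|\nabla F(x_k)\cdot d_k|\ge c\,\frac{\|\nabla F(x_k)\|}{\|\nabla F(x_0)\|}.\tag{2.6}$$

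*Then (DNM) is well defined, its iterates lie in $U_0$, and they converge to a point $x^\star\in U_0$ with $F(x^\star)=0$. If $\|x^\star-x_0\|\ne t^\star$, then $\nabla F(x^\star)\ne0$. For all $k\ge0$,*

$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k\le\theta^k(2p_0)^{2^k-1}\eta,\tag{2.7}$$

$$\|x_k-x^\star\|\le t^\star-t_k\le\frac{\theta^k(2p_0)^{2^k-1}\eta}{1-\theta\,(2p_0)^{2^k}}.\tag{2.8}$$

*Proof.* The first inequality in (ii) and the lower bound on $L_0$ in (2.5) give

$$\|\nabla F(x)\|\ge\|\nabla F(x_0)\|\,\big(1-L_0\|x-x_0\|\big)\qquad(x\in U_0).\tag{2.9}$$

We show by induction that $h_k$ is defined and $\|h_k\|\le t_{k+1}-t_k$. For $k=0$ both sides equal $\eta$.

Suppose the claim holds up to $k$. Then $\|x_j-x_0\|\le t_j$ for $j\le k+1$, so the segment from $x_k$ to $x_{k+1}$ lies in $U_0$. Since $F(x_k)+\nabla F(x_k)\cdot h_k=0$, we have

$$|F(x_{k+1})|=\left|\int_0^1\big(\nabla F(x_k+sh_k)-\nabla F(x_k)\big)\cdot h_k\,ds\right|\le\frac M2\,(t_{k+1}-t_k)^2.\tag{2.10}$$

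By (2.6), (2.9) and (2.3),

$$|\nabla F(x_{k+1})\cdot d_{k+1}|\ge c\,(1-L_0t_{k+1})>0.\tag{2.11}$$

Thus $h_{k+1}$ is defined. Dividing (2.10) by (2.11) and using (2.2) gives $\|h_{k+1}\|\le t_{k+2}-t_{k+1}$, which closes the induction.

Since $\{t_k\}$ converges, $\{x_k\}$ is a Cauchy sequence. Its limit satisfies $\|x_k-x^\star\|\le t^\star-t_k$, and in particular $x^\star\in U_0$. Letting $k\to\infty$ in (2.10) gives $F(x^\star)=0$. The right-hand inequalities in (2.7) and (2.8) are (2.3) and (2.4). Finally, if $\|x^\star-x_0\|<t^\star$, then $L_0\|x^\star-x_0\|<1$, and (2.9) gives $\nabla F(x^\star)\neq0$. $\square$

**Remark 2.3.** Theorem 2.2 contains all of [2, Theorem 2.2], as the following comparison shows.

(a) *Smoothness.* In [2], $F$ is of class $\mathcal C^2$ and $M=\sup_{\mathcal D}\|F''\|$. This implies the second inequality in (ii), because $U_0$ is convex. The inequality $M_0\le M$ is not needed here.

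(b) *Estimates.* The constant $\delta$ of [2] equals $2\theta$, so (2.7) is [2, (2.18)]. For $2p_0<1$, dropping the factor $\theta$ from the denominator of (2.8) enlarges the bound and gives [2, (2.19)].

(c) *The constant $L_0$.* Both endpoints of the interval in (2.5) occur as $L_0$ in [2]; compare the statement, the proof and Remark 2.4 there. Both are covered.

(d) *Vanishing constants.* If $M_0=0$ or $M=0$ in [2], then $F$ is affine on the convex domain considered there, and the formula for $\delta$ reads $0/0$. In this case $x_1$ is a zero, the iteration stays at $x_1$, and the gradient is a nonzero constant.

(e) *Directions.* Condition (2.6) is [2, (2.20)], the form of the angle condition that is stated in that theorem and used in its proof. It is presented there as equivalent to

$$\angle(d_k,\nabla F(x_k))\le\angle(d_0,\nabla F(x_0)).$$

The equivalence holds once the signs of the $d_k$, which do not affect (DNM), are chosen so that $\nabla F(x_k)\cdot d_k\ge0$.

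Some such convention is necessary. Take $F(u,v)=u^2-1$, $x_0=(2,0)$, $d_0=(-1,0)$ and $M_0=M=2$, so that $p_0=3/8$. The initial oriented angle is $\pi$, so the oriented inequality restricts nothing. Directions close enough to $(0,1)$ then give $\|h_k\|\ge1$ for every $k\ge1$.

**Remark 2.4.** The boundary case explains the choice of induction hypothesis. If $2\overline L\eta=q=1$, then both inequalities in (A.1) are equalities, and the induction in the Appendix gives

$$1-L_0t_k=\theta^k,\qquad t_{k+1}-t_k=\theta^k\eta.$$

Thus (2.3) compares $\{t_k\}$ with a critical sequence whose increments are exactly geometric. Equality also holds in (2.4) in this case.

## 3. Special cases and applications

For steps along the gradient, the condition on the directions is automatic.

**Corollary 3.1** (cf. [2, Corollary 3.1])**.** *Suppose that $F(x_0)\neq0$ and $\nabla F(x_0)\ne0$, and that hypotheses* (i) *and* (ii) *of Theorem 2.2 hold with $c=\|\nabla F(x_0)\|$. Then the iteration*

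$$x_{k+1}=x_k-\frac{F(x_k)}{\|\nabla F(x_k)\|^2}\,\nabla F(x_k)$$

*is well defined and satisfies the conclusions of that theorem.*

*Proof.* Choose unit vectors $d_k$ with $\nabla F(x_k)\cdot d_k=\|\nabla F(x_k)\|$. Then (2.6) holds with equality, and (2.11) shows that no $\nabla F(x_k)$ vanishes. $\square$

**Example 3.2.** Put $r=2\overline L\eta$. The identities at the start of the Appendix give

$$L_0\eta+\sqrt{L\eta/2}=(1-\theta)\,r+\theta\sqrt r.$$

Hence the condition $\overline L\eta\le1/2$ is equivalent to

$$L_0\eta+\sqrt{L\eta/2}\le1.\tag{3.1}$$

For $L_0=L$ we have $\theta=1/2$ and $\overline L=L$, and this is Kantorovich's condition $L\eta\le1/2$. For the constants $L_0=2.3834$, $L=2.7668$ and $\eta\approx0.180736$ of [2, Example 3.3], Kantorovich's condition fails, since $L\eta\approx0.50006$. Condition (3.1) holds, with left side approximately $0.931$.

**Remark 3.3.** The proof of Theorem 2.2 does not use finite dimension. It applies unchanged to a Fréchet differentiable function on a real Hilbert space, the setting of [2, Remark 3.4].

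## Appendix

*Proof of Lemma 2.1.* Let $S=L+\sqrt{L^2+8L_0L}$, so that $8\overline L=S+4L_0$. Squaring $S-L$ gives $S^2=2L(S+4L_0)$. Therefore

$$\theta=\frac{2L}{S}=\frac{S}{S+4L_0},\qquad\text{and so}\qquad1-\theta=\frac{L_0}{2\overline L},\qquad\theta^2=\frac{L}{4\overline L}.$$

The hypothesis $2\overline L\eta\le q\le1$ now yields

$$L_0\eta\le1-\theta,\qquad\frac{L\eta}{2}\le\theta^2q.\tag{A.1}$$

Both parts of (2.3) hold for $k=0$. Suppose they hold for $k$. Then $t_{k+1}-t_k\le\theta^k\eta$, and the first inequality in (A.1) gives

$$1-L_0t_{k+1}=(1-L_0t_k)-L_0(t_{k+1}-t_k)\ge\theta^k-(1-\theta)\theta^k=\theta^{k+1}.$$

So $t_{k+2}$ is defined, and the second inequality in (A.1) gives

$$0<t_{k+2}-t_{k+1}\le\frac{L\eta}{2}\cdot\frac{\theta^{2k}q^{2^{k+1}-2}\,\eta}{\theta^{k+1}}\le\theta^{k+1}q^{2^{k+1}-1}\eta.$$

This proves (2.3).

Since $2^{k+j}\ge2^k+j2^k$ and $q\le1$, summing (2.3) gives

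$$\sum_{j\ge0}(t_{k+j+1}-t_{k+j})\le\theta^kq^{2^k-1}\eta\sum_{j\ge0}\big(\theta q^{2^k}\big)^j=\frac{\theta^kq^{2^k-1}\eta}{1-\theta q^{2^k}}.$$

Hence $\{t_k\}$ converges and (2.4) holds. Finally, $L_0t_k<1$ for all $k$, so $t^\star\le1/L_0$. $\square$
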